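# Polynomial Calabi-Yau landscapes: flatness, descent guarantees, and the Jacobian conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the Calabi-Yau information metrics of complex networks with polynomial activations when the metric is complete or the loss is coercive. In every dimension and degree, the potential is $|F|^2+\operatorname{Re}G$, where $F$ is a polynomial automorphism of $\mathbb C^K$ and $G$ is a holomorphic polynomial. The metric is therefore flat, which answers Calabi's flatness question for complete polynomial solutions of the complex Monge-Ampère equation. The main step is a curvature estimate for all Ricci-flat Kähler metrics whose potential is a finite signed sum of squared moduli of holomorphic functions. It implies that no complete nonflat Calabi-Yau manifold has even a local holomorphic isometric immersion into a finite-dimensional indefinite Hermitian space. Without completeness or coercivity, the classification in dimension $K$ is equivalent to the Jacobian conjecture in dimension $K$. Finally, on every coercive polynomial Calabi-Yau landscape, geodesic natural gradient descent converges linearly for every learning rate in $(0,1]$, however widely the eigenvalues of the metric are spread.

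## 1. Introduction

Gracyk [2026] gives the parameter space $\mathbb C^K$ of a complex neural network the Kähler metric $h_{i\bar j}=\partial_i\partial_{\bar j}\Phi$, where $\Phi$ is the cross-entropy, and studies natural gradient descent in this metric. That paper treats the Calabi-Yau case

$$\det(\partial_i\partial_{\bar j}\Phi)=\kappa>0 \tag{1.1}$$

as the threshold between favorable and unfavorable Ricci curvature. It argues that a constant determinant forces large eigenvalues to accompany small ones, and that this damages descent guarantees. It does not determine which Calabi-Yau metrics a network can produce. Its explicit example,

$$\Phi=|\theta_1|^2+|\theta_2+\theta_1^2|^2, \tag{1.2}$$

is the Euclidean metric written in nonlinear coordinates.

We prove that, for polynomial activations, every complete or coercive example is of this kind. The same holds if the Ricci curvature is only assumed nonnegative. A coercive polynomial landscape thus either has negative Ricci curvature somewhere or is a strongly convex quadratic in global flat coordinates.

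A real polynomial is, up to pluriharmonic terms, a difference of two sums of squared moduli. If the second sum is absent, the Gauss equation gives the curvature a sign, and Ricci-flatness implies flatness at once. When both sums are present, their contributions can cancel. We replace the Gauss equation with two maximum principles on a compact space of blow-up limits.

## 2. Related work

**Connections to Calabi's question.** Calabi [1970] asked whether entire plurisubharmonic solutions of (1.1) define flat metrics. LeBrun [1991] found complete nonflat ones, and Li [2019], Conlon and Rochon [2021] and Székelyhidi [2019] found examples with Euclidean volume growth. Pan and Zhang [2025] study the question for solutions on $\mathbb C^2$ that are quadratic in one variable.

The known Liouville theorems conclude that $h$ is constant. Li and Sheng [2018] assume completeness and a quadratic lower bound on $\Phi$. Chu and Liu [2026] assume two-sided quadratic bounds, Hu and Sheng [2026] a quadratic lower bound in the real directions, and Chen, Hu and Sheng [2026] convexity. These results apply to nonpolynomial solutions, but their hypotheses must exclude (1.2). Our hypotheses are invariant under polynomial automorphisms and allow $\Phi$ to grow like an arbitrarily small power of $|\theta|$.

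**Connections to Kähler immersions.** The normal form used below comes from Bochner [1947] and Calabi [1953], and the notion of finite rank from Umehara [1988]. Umehara [1987] proved that Kähler-Einstein submanifolds of $\mathbb C^N$ are totally geodesic. For a flat indefinite ambient space, Loi and Mossa [2021] proved that the Einstein constant is zero. Theorem 1 shows that, for complete positive definite metrics, the whole curvature tensor vanishes.

**Origins of the methods.** Wronskians of osculating flags and point-picking arguments are classical. The tensor $A$ in Appendix B.4 is modeled on the difference of connections in the third-order estimate of Calabi [1958] and Yau [1978]. Lemma 5 adapts the gradient computation of Błocki [2009]. Li and Sheng [2018] also deduce completeness from a gradient bound, under additional growth and Hessian hypotheses.

## 3. Neural network setup

We use the architecture of Gracyk [2026],

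$$a^{(0)}=z,\qquad a^{(l)}=\phi\big(m^{-1/2}W^{(l)}a^{(l-1)}\big),\qquad \hat y(\theta;z)=m^{-1/2}\operatorname{Re}\big(v^\dagger a^{(L)}\big),$$

where $\theta\in\mathbb C^K$ collects the weights. With a unit-variance Gaussian likelihood and a penalty $\mathcal R$, possibly zero, the cross-entropy is, up to a constant,

$$\Phi(\theta)=\tfrac12\,\mathbb E\big(\hat y(\theta;z)-y\big)^2+\mathcal R(\theta).$$

It serves as both the loss and the Kähler potential.

Suppose that $\phi(u)$ is a polynomial in $u,\bar u$, that $\mathcal R$ is a real polynomial, and that the data have finite moments. Then $\Phi$ is a real polynomial in $\theta,\bar\theta$. We use no other property of the network, so depth, width, biases and skip connections are unrestricted. We call $\Phi$ *coercive* if $\Phi(\theta)\to\infty$ as $|\theta|\to\infty$.

## 4. Geometric setup

### 4.1. Normal forms and rank

Let $(M,\omega)$ be a connected Kähler manifold of complex dimension $K$, with $\omega=i\partial\bar\partial\Phi$ locally. We write

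$$\Delta=h^{i\bar j}\partial_i\partial_{\bar j},\qquad \Gamma^l_{ij}=h^{l\bar r}\partial_ih_{j\bar r},\qquad R^l_{ij\bar r}=-\partial_{\bar r}\Gamma^l_{ij},\qquad \operatorname{Ric}_{i\bar j}=-\partial_i\partial_{\bar j}\log\det h.$$

The curvature tensor is $\operatorname{Rm}$, and $\mathcal S(p,r)$ is the closed geodesic ball. *Calabi-Yau* means Ricci-flat Kähler. Such metrics are real-analytic.

For a real-analytic potential, $\theta$ and $\bar\theta$ can be treated locally as independent variables. For $p\in M$, set

$$F_p(\theta)=\big(\partial_{\bar j}\Phi(\theta,\bar p)\big)_{j=1}^K. \tag{4.1}$$

Given a unitary frame $e$ at $p$, the *Bochner chart* is $\xi=\Lambda\big(F_p(\theta)-F_p(p)\big)$, where the linear map $\Lambda$ is chosen so that $\partial/\partial\xi^i=e_i$ at $p$. After pluriharmonic terms are removed, the potential takes the *normal form*

$$\Phi_{p,e}(\xi)=\sum_{|\alpha|,|\beta|\ge1}B_{\alpha\beta}\frac{\xi^\alpha\bar\xi^\beta}{\sqrt{\alpha!\beta!}}=|\xi|^2+\big(\text{terms with }|\alpha|,|\beta|\ge2\big). \tag{4.2}$$

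No other holomorphic chart centered at $p$ with frame $e$ has this property. Bochner charts are therefore natural under holomorphic isometries.

**Definition 1.** The infinite Hermitian matrix $B(p,e)=(B_{\alpha\beta})$ is the *Calabi matrix*. Its rank is the *rank* of $\omega$.

**Lemma 1 (Calabi matrices).** *Let $\omega$ be real-analytic.*

*(a) Each entry of $B(p,e)$ is a universal polynomial in the components, in the frame $e$, of $\operatorname{Rm}$ and its covariant derivatives at $p$. If $\operatorname{Rm}(p)\neq0$, the rank exceeds $K$.*

*(b) The rank does not depend on $(p,e)$. It equals $N<\infty$ if and only if, near some point, or equivalently near every point,*

$$\omega=i\partial\bar\partial\sum_{a=1}^N\varepsilon_a|f_a|^2,\qquad\varepsilon_a=\pm1, \tag{4.3}$$

*with $1,f_1,\dots,f_N$ holomorphic and linearly independent.*

This lemma is essentially due to Calabi and Umehara. We include its proof in Appendix B.1. Finite rank means that $M$ has local holomorphic isometric immersions into a finite-dimensional Hermitian space, possibly indefinite.

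A real potential that is a finite sum $\sum f_a\bar g_a$, with $f_a,g_a$ holomorphic, has finite rank, as one sees by diagonalizing a Hermitian form. This covers all polynomials. On finite data sets it also covers networks in which layers with entire holomorphic activations precede the polynomial layers.

### 4.2. Polynomial Calabi-Yau landscapes

**Definition 2.** A real polynomial on $\mathbb C^K$ is *standard* if it equals $|F|^2+\operatorname{Re}G$, where $F$ is a polynomial automorphism of $\mathbb C^K$ and $G$ is a holomorphic polynomial.

A standard potential solves (1.1), and $F$ is an isometry from its metric to the Euclidean one.

A *Keller map* is a polynomial self-map of $\mathbb C^K$ with constant nonzero Jacobian determinant. The Jacobian conjecture in dimension $K$ asserts that every such map is an automorphism. If a polynomial $\Phi$ solves (1.1), then $\det h(\theta,\bar p)=\kappa$ identically, so every $F_p$ is a Keller map.

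We use two facts from Bass, Connell and Wright [1982]. An injective polynomial self-map of $\mathbb C^K$ is an automorphism. The inverse of an automorphism of degree $d$ has degree at most $d^{K-1}$.

## 5. Theoretical results

The following assumptions are in force unless stated otherwise.

I. Manifolds are connected and Kähler metrics are positive definite.

II. In Sections 5.2 and 5.3, $\Phi$ is a real polynomial on $\mathbb C^K$ and $h=(\partial_i\partial_{\bar j}\Phi)$ is positive definite everywhere.

### 5.1. Curvature results

**Theorem 1 (curvature estimate at finite rank).** *For all $K,N$ there is a constant $C(K,N)$ with the following property. If $M$ is a Calabi-Yau manifold of dimension $K$ and rank at most $N$, and $\mathcal S(p,r)$ is compact, then*

$$|\operatorname{Rm}|(p)\le\frac{C(K,N)}{r^2}.$$

*In particular, every complete Calabi-Yau manifold of finite rank is flat.*

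No bound on volume or injectivity radius is assumed. The constant comes from compactness and is not explicit.

*Sketch of proof.* A failure of the estimate produces a nonflat blow-up limit. Among all limits we maximize the norm of a Wronskian of the functions in (4.3), which forces that Wronskian to be parallel. Among the maximizers we then maximize the norm of a tensor $A$ whose antiholomorphic derivative is given by curvature. This forces $A$ to be parallel, and a holonomy argument gives a contradiction.

To state the two lemmas involved, fix $K,N$. For $r\ge2$, let $\mathcal X_r$ be the set of matrices $B(p,e)$ arising from Calabi-Yau manifolds of dimension $K$ and rank at most $N$ for which $\mathcal S(p,r)$ is compact and $|\operatorname{Rm}|\le1$ on $\mathcal S(p,r)$. Using entrywise convergence, define

$$\mathcal X=\bigcap_{r\ge2}\overline{\mathcal X_r}.$$

**Lemma 2 (limits).** *The set $\mathcal X$ is compact. Each $B\in\mathcal X$ equals $B(p,e)$ for some Calabi-Yau manifold $U$ all of whose Calabi matrices belong to $\mathcal X$.*

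**Lemma 3 (rigidity of limits).** *Every $B\in\mathcal X$ has rank $K$.*

### 5.2. Classification results

**Theorem 2 (polynomial landscapes).** *Suppose $\operatorname{Ric}\ge0$ on $\mathbb C^K$. Then $\Phi$ solves (1.1) for some $\kappa$, and the following are equivalent.*

*(i) The metric $h$ is complete.*

*(ii) $\Phi+\operatorname{Re}G$ is coercive for some holomorphic polynomial $G$.*

*(iii) The Keller map $F_p$ is injective for every $p\in\mathbb C^K$.*

*(iv) $\Phi$ is standard.*

The proof combines Theorem 1 with three lemmas.

**Lemma 4 (constant determinant).** *If $\operatorname{Ric}\ge0$ on $\mathbb C^K$, then $\det h$ is constant.*

**Lemma 5 (coercivity gives completeness).** *If $\Phi$ is coercive and solves (1.1), then $|\partial\Phi|_h^2\le C(1+\Phi-\min\Phi)$ for some $C$, and $h$ is complete.*

**Lemma 6 (invertible charts).** *If $\Phi$ solves (1.1) and every $F_p$ is injective, then $\Phi$ is standard.*

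**Corollary 1 (Jacobian conjecture).** *The Jacobian conjecture holds in dimension $K$ if and only if every strictly plurisubharmonic polynomial solution of (1.1) on $\mathbb C^K$ is standard. In every dimension, such a solution is standard if it has degree at most two in $\theta$ for fixed $\bar\theta$.*

*Remark.* Alpöge found a noninjective Keller map $F$ of $\mathbb C^3$ in July 2026; see Gao [2026] and Meng and Yang [2026]. The potential $|F|^2$ is flat but not standard. So conditions (i)–(iv) are not automatic for $K\ge3$. For $K=2$, they are automatic exactly when the plane Jacobian conjecture is true.

*Remark.* Positivity is needed. The polynomial $2\operatorname{Re}(\theta_1\bar\theta_2)+|\theta_1|^4$ has $\det h=-1$ and satisfies (iii), but its indefinite metric is not flat. LeBrun's examples show that finite rank is needed in Theorem 1.

### 5.3. Descent results

Geodesic natural gradient descent with learning rate $\eta$ is the iteration

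$$\theta_{t+1}=\exp_{\theta_t}(v_t+\bar v_t),\qquad v_t^i=-\eta\,h^{i\bar j}\partial_{\bar j}\Phi(\theta_t). \tag{5.1}$$

**Theorem 3 (dichotomy and convergence).** *Let $\Phi$ be coercive, with minimum value $\Phi^*$. Exactly one of the following holds.*

*(a) The Ricci tensor has a negative eigenvalue at some point.*

*(b) There are numbers $\tau_j\in[0,1)$ and a polynomial automorphism $F=(x_j+iy_j)_{j=1}^K$, isometric from $h$ to the Euclidean metric, such that*

$$\Phi=\Phi^*+\sum_{j=1}^K\big[(1+\tau_j)x_j^2+(1-\tau_j)y_j^2\big].$$

*In case (b), $\Phi$ has a single critical point. With $\tau=\max_j\tau_j$, the iteration (5.1) satisfies*

$$\Phi(\theta_t)-\Phi^*\le\big(1-\eta(1-\tau)\big)^{2t}\big(\Phi(\theta_0)-\Phi^*\big)$$

*for every initialization, every $0<\eta\le1$ and every $t\ge1$.*

*Remark.* Lemmas 6 and 7 of Gracyk [2026] derive, under additional nondegeneracy hypotheses, a deterioration of the descent guarantees as the eigenvalues of $h$ separate. Theorem 3 shows that separation alone causes none in this setting. For $\Phi=|\theta_1|^2+|\theta_2+\theta_1^d|^2$, the condition number of $h$ grows like $|\theta_1|^{4d-4}$. Yet $\tau=0$, and one step with $\eta=1$ reaches the minimum.

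*Remark.* With weight decay we have $\Phi\ge\lambda|\theta|^2$ for some $\lambda>0$. In case (b), $F^{-1}$ then has linear growth, so $\Phi$ is quadratic. Every nonquadratic loss with weight decay is therefore in case (a). This special case also follows from Lemma 4 and Hu and Sheng [2026].

## 6. Conclusions

Complete Calabi-Yau metrics of finite rank are flat. For polynomial networks this identifies all complete or coercive Calabi-Yau landscapes, and in the coercive case it solves their descent dynamics exactly.

We have not decided whether an incomplete polynomial solution of (1.1) must be flat. By Theorem 2, a nonflat one would contain a counterexample to the Jacobian conjecture among its own maps $F_p$. Our methods also do not cover activations whose potentials have infinite rank.

## A. Main notations

| Symbol | Description |
|---|---|
| $K$, $N$ | Complex dimension and bound on the rank |
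| $F_p$ | The map (4.1) |
| $\Phi_{p,e}$, $B(p,e)$ | Normal form and Calabi matrix |
| $J$ | Normalized Taylor coefficients of the functions $f_a$ |
| $J_I$, $B_{\cdot I}$, $B_{II}$ | Rows, columns and principal submatrix indexed by $I$ |
| $\mathcal X$ | Compact set of limiting Calabi matrices |
| $S^j$ | Bundle of homogeneous polynomials of degree $j$ on $T^{1,0}$ |

## B. Curvature results

### B.1. Calabi matrices

*Proof of Lemma 1.* (a) In a Bochner chart, differentiate

$$R_{i\bar jk\bar l}=-\Phi_{i\bar jk\bar l}+h^{s\bar r}\Phi_{ik\bar r}\Phi_{s\bar j\bar l}$$

covariantly and evaluate at the origin. For $|\alpha|,|\beta|\ge2$, this expresses $\partial^\alpha\bar\partial^\beta\Phi(0)$ through a covariant derivative of curvature and a polynomial in coefficients of lower total degree. Induction proves the first assertion. By (4.2), $B$ is the direct sum of the $K\times K$ identity and the block $|\alpha|,|\beta|\ge2$. That block is nonzero if $\operatorname{Rm}(p)\ne0$.

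(b) Suppose (4.3) holds on a connected open set. In a Bochner chart at any point $q$ of this set, write

$$f_a=f_a(q)+\sum_{|\alpha|\ge1}J_{\alpha a}\frac{\xi^\alpha}{\sqrt{\alpha!}}.$$

Then

$$B=J\varepsilon J^\dagger,\qquad\varepsilon=\operatorname{diag}(\varepsilon_a). \tag{B.1}$$

The columns of $J$ are independent by the identity theorem, so $B$ has rank $N$ at $q$.

Conversely, suppose $B(p,e)$ has rank $N$, and let $I$ index a basis of its columns. Since $B$ is Hermitian, $B_{II}$ is invertible and $B=B_{\cdot I}B_{II}^{-1}B_{\cdot I}^\dagger$. Each column of $B$ lists the normalized Taylor coefficients of a holomorphic germ, obtained by differentiating $\Phi_{p,e}$ in $\bar\xi$ at $\bar\xi=0$. Diagonalizing $B_{II}^{-1}$ gives (4.3) near $p$.

Thus the rank is locally constant wherever it is finite. The set where it is at most $N$ is also closed, by continuity of minors. Connectedness finishes the proof. $\square$

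### B.2. The curvature estimate

*Proof of Theorem 1.* Suppose the estimate fails. Then there are compact balls $\mathcal S(p_j,r_j)$, in manifolds satisfying the hypotheses, with $r_j^2|\operatorname{Rm}|(p_j)\to\infty$. Let $q_j$ maximize $\big(r_j-\operatorname{dist}(p_j,q)\big)^2|\operatorname{Rm}|(q)$ on the $j$th ball. Set

$$t_j=r_j-\operatorname{dist}(p_j,q_j),\qquad\mu_j=|\operatorname{Rm}|(q_j).$$

Then $t_j^2\mu_j\to\infty$, and $|\operatorname{Rm}|\le4\mu_j$ on $\mathcal S(q_j,t_j/2)$.

Multiply the metric by $4\mu_j$, which preserves its rank. Now $|\operatorname{Rm}|(q_j)=1/4$, and $|\operatorname{Rm}|\le1$ on compact balls about $q_j$ whose radii tend to infinity. The set $\overline{\mathcal X_2}$ is compact, as shown in the proof of Lemma 2. Hence a subsequence of the Calabi matrices at $q_j$ converges to some $B\in\mathcal X$. The block $|\alpha|=|\beta|=2$ of $B$ is nonzero, so $B$ has rank greater than $K$. This contradicts Lemma 3.

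If $M$ is complete, let $r\to\infty$. $\square$

### B.3. Limits

*Proof of Lemma 2.* Consider a ball occurring in the definition of $\mathcal X_2$. The local derivative estimates of Shi [1989], applied to the stationary Ricci flow, give

$$|\nabla^l\operatorname{Rm}|\le C(K,l)\quad\text{on }\mathcal S(p,1).$$

By Lemma 1(a), each matrix entry is bounded on $\mathcal X_2$. Thus $\overline{\mathcal X_2}$ is compact and metrizable, and its closed subset $\mathcal X$ is compact.

Given $B\in\mathcal X$, choose $B(p_j,e_j)\in\mathcal X_j$ converging to $B$. Use $e_j$ to identify the tangent space at $p_j$ with $\mathbb C^K$. On a ball $U$ of radius $r_0(K)<1$, the maps $\exp_{p_j}$ are local diffeomorphisms. The pulled-back metrics are uniformly equivalent to the Euclidean metric and have uniformly bounded derivatives of every order [Hamilton, 1995, Section 4]. The pulled-back complex structures are parallel, so they obey such bounds too. A subsequence converges smoothly to a Calabi-Yau structure on $U$. Its Calabi matrix at the origin is $B$, by Lemma 1(a).

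By the same lemma, any Calabi matrix at $q\in U$ is a limit of Calabi matrices at the points $\exp_{p_j}(q)$. These belong to $\mathcal X_{j-1}$, so their limit belongs to $\mathcal X$. $\square$

### B.4. Rigidity of limits

*Proof of Lemma 3.* Give $S^j$ the Hermitian metric in which the monomials $\xi^\alpha/\sqrt{\alpha!}$ of a unitary frame are orthonormal. This metric is unitarily invariant, hence parallel. We use the following claim twice and prove it at the end.

**Claim.** *On a Calabi-Yau manifold, let $Z$ be a section of a tensor bundle built from $T^{1,0}$ and its dual, with $h^{s\bar r}\nabla_s\nabla_{\bar r}Z=0$. If $|Z|$ has a local maximum at $p$, then $Z$ is parallel near $p$.*

Every matrix in $\mathcal X$ has rank between $K$ and $N$. Let $n$ be the largest rank that occurs, and suppose $n>K$.

**Step 1: a Wronskian.** Consider sets $I$ of $n$ nonzero multi-indices. The *weight* of $I$ is $\sum_{\alpha\in I}|\alpha|$. Its *type* is $(d_1,d_2,\dots)$, where $d_j$ counts its elements of order $j$.

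Among all $I$ such that $\det B_{II}\ne0$ for some $B\in\mathcal X$, choose one of least weight. Let $\mathbf d=(d_1,\dots,d_k)$ be its type, with $d_k>0$. Since $d_1\le K<n$, we have $k\ge2$. Define

$$w(B)=\sum_{I\text{ of type }\mathbf d}|\det B_{II}|.$$

This function is continuous on $\mathcal X$ and is not identically zero.

Suppose $w(B)>0$, and realize $B$ at a point $p\in U$ by Lemma 2. The rank of $U$ is $n$. Shrink $U$ so that $w>0$ along a smooth unitary frame field and (4.3) holds with $n$ functions. Let $V=\operatorname{span}(f_1,\dots,f_n)$. By (B.1), at every $q\in U$,

$$|\det B_{II}|=|\det J_I|^2. \tag{B.2}$$

Let $\rho_j(q)$ be the rank of the rows of $J$ of order at most $j$, with $\rho_0=0$. It does not depend on the chart. Whenever $J_I$ is invertible,

$$\sum_{\alpha\in I}|\alpha|=\sum_{j\ge0}\#\{\alpha\in I:|\alpha|>j\}\ge\sum_{j\ge0}\big(n-\rho_j(q)\big),$$

and the inequality holds term by term. Selecting independent rows in increasing order attains equality. All Calabi matrices of $U$ lie in $\mathcal X$, so minimality forces equality for a set of type $\mathbf d$ with $J_I$ invertible. Such a set exists at each $q$. Therefore

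$$\rho_j(q)=d_1+\dots+d_j\qquad(q\in U,\ 1\le j\le k). \tag{B.3}$$

Let $V_j(q)$ consist of the $f\in V$ for which $f-f(q)$ vanishes to order at least $j$ at $q$. In a fixed holomorphic chart, these spaces are kernels of holomorphic matrices, which have constant rank by (B.3). They form holomorphic bundles

$$U\times V=V_1\supset V_2\supset\dots\supset V_k\supset V_{k+1}=0.$$

Taking the Taylor term of degree $j$ identifies $V_j/V_{j+1}$ with a holomorphic subbundle $E_j\subset S^j$ of rank $d_j$. Let $\mathcal W$ be the image of $f_1\wedge\dots\wedge f_n$ under

$$\det V\cong\bigotimes_{j=1}^k\det(V_j/V_{j+1})\longrightarrow\bigotimes_{j=1}^k\Lambda^{d_j}S^j.$$

It is a nowhere vanishing holomorphic tensor.

At a point $q$, make a change of basis of determinant one in $V$ so that the basis is adapted to the flag $V_j(q)$. For $I$ of type $\mathbf d$, the matrix $J_I$ becomes block triangular. Its $j$th diagonal block consists of $d_j$ coefficients of each vector in a basis of $E_j$. Summing (B.2) and applying the Cauchy-Binet formula gives

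$$|\mathcal W(q)|^2=w(B(q,e)) \tag{B.4}$$

for every unitary frame $e$.

**Step 2: the first maximum.** Let $\mathcal X'\subset\mathcal X$ be the nonempty compact set on which $w$ attains its maximum. Realize any $B\in\mathcal X'$ as in Step 1. By (B.4), $|\mathcal W|$ has a maximum at $p$. After shrinking $U$, the claim shows that $\mathcal W$ is parallel.

It follows that every Calabi matrix of $U$ lies in $\mathcal X'$. It also follows that $E_k$ is parallel. Indeed, the nonzero pure tensor $\mathcal W$ determines its last factor up to scale, and this factor spans $\Lambda^{d_k}E_k$.

**Step 3: the second maximum.** Since $V_{k+1}=0$, each $P\in E_k(q)$ is the leading term of a unique $f\in V_k(q)$. Define $A(P)\in S^{k+1}$ by the expansion in a Bochner chart at $q$:

$$f=f(q)+P(\xi)+A(P)(\xi)+O(|\xi|^{k+2}).$$

Bochner charts at $q$ differ by unitary maps, so $A$ is a well-defined section of $\operatorname{Hom}(E_k,S^{k+1})$. Extend it by zero on the parallel bundle $E_k^\perp$.

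We first check that $|A|^2$ is a continuous function of $B\in\mathcal X'$. Choose $I$ of type $\mathbf d$ with $B_{II}$ invertible. By (B.1),

$$T:=B_{\cdot I}B_{II}^{-1}=JJ_I^{-1}.$$

The columns of $T$ are the Taylor coefficients of the basis of $V$ dual to the rows in $I$. By (B.3), the rows in $I$ of order less than $k$ span all rows of order less than $k$. Hence the columns of $T$ with index of order $k$ represent a basis of $V_k$. Let $T_k$ and $T_{k+1}$ be the blocks of these columns with rows of order $k$ and $k+1$. Then

$$|A|^2=\operatorname{Tr}\big[(T_k^\dagger T_k)^{-1}T_{k+1}^\dagger T_{k+1}\big],$$

which is continuous wherever $B_{II}$ is invertible.

Next we differentiate $A$. Fix a holomorphic chart $\theta$ and a local holomorphic section $q\mapsto f_q$ of $V_k$. With $\zeta=\theta-q$, write

$$f_q=f_q(q)+P_q(\zeta)+P'_q(\zeta)+O(|\zeta|^{k+2}),$$

where $P_q$ and $P'_q$ have degrees $k$ and $k+1$. Both depend holomorphically on $q$. By (4.1), the Bochner chart at $q$, expressed in the coordinate frame, is

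$$\xi^l=\zeta^l+\tfrac12\Gamma^l_{ij}(q)\zeta^i\zeta^j+O(|\zeta|^3).$$

Therefore

$$A(P_q)=P'_q-\tfrac12\Gamma^l_{ij}(q)\,\xi^i\xi^j\frac{\partial P_q}{\partial\xi^l}.$$

Only $\Gamma$ fails to be holomorphic in $q$, so

$$(\nabla_{\bar r}A)(P)=\tfrac12R^l_{ij\bar r}\,\xi^i\xi^j\frac{\partial P}{\partial\xi^l}\qquad(P\in E_k). \tag{B.5}$$

The second Bianchi identity gives $h^{s\bar r}\nabla_sR^l_{ij\bar r}=\nabla_j\operatorname{Ric}^l_i=0$. Since $E_k$ is parallel, (B.5) yields $h^{s\bar r}\nabla_s\nabla_{\bar r}A=0$.

Now choose $B\in\mathcal X'$ maximizing $|A|^2$. By Step 2, the Calabi matrices of its realization near $p$ stay in $\mathcal X'$, so $|A|$ has a local maximum at $p$. The claim and (B.5) give, near $p$,

$$R^l_{ij\bar r}\,\xi^i\xi^j\frac{\partial P}{\partial\xi^l}=0\qquad(P\in E_k). \tag{B.6}$$

**Step 4: holonomy.** By the local de Rham theorem, a neighborhood of $p$ is a Kähler product $U_0\times U_1\times\dots\times U_t$. Here $U_0$ is flat, and the other factors are nonflat with irreducible restricted holonomy [Kobayashi and Nomizu, IV.5 and IX.8]. By analyticity, shrinking the factors does not change their restricted holonomy.

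The normal form of a product is the sum of the normal forms of its factors. Modulo constants, $V$ is the column space of $B$, so it splits into spaces of functions on the individual factors. The flat factor contributes only linear functions. Since $k\ge2$ and $E_k\ne0$, there is $\nu\ge1$ for which the parallel bundle

$$E=E_k\cap\operatorname{Sym}^k\big(T^{1,0}U_\nu\big)^*$$

is nonzero.

A Ricci-flat locally symmetric space is flat [Besse, 1987, 7.61], so $U_\nu$ is not locally symmetric. By the Berger-Simons theorem, an irreducible restricted holonomy group of a manifold that is not locally symmetric acts transitively on the unit sphere [Olmos, 2005].

At any point, let $P_1,\dots,P_b$ be an orthonormal basis of $E$. The function $\sum_a|P_a(\xi)|^2$ on $T^{1,0}U_\nu$ is invariant under holonomy. Hence

$$\sum_a|P_a(\xi)|^2=c|\xi|^{2k},\qquad c>0.$$

Apply the holomorphic vector field $R^l_{ij\bar r}\xi^i\xi^j\,\partial/\partial\xi^l$ in a unitary frame of $U_\nu$. By (B.6),

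$$0=ck|\xi|^{2k-2}\sum_{i,j,l}R^l_{ij\bar r}\,\xi^i\xi^j\bar\xi^l.$$

Since $R^l_{ij\bar r}$ is symmetric in $i,j$, the curvature of $U_\nu$ vanishes. This contradiction proves $n=K$. $\square$

*Proof of claim.* The contracted commutator $h^{s\bar r}[\nabla_s,\nabla_{\bar r}]$ acts on tensors through the Ricci tensor, so it is zero. Thus

$$\Delta|Z|^2=|\nabla^{1,0}Z|^2+|\nabla^{0,1}Z|^2.$$

By the strong maximum principle, $|Z|^2$ is constant near $p$. The right side then vanishes there. $\square$

## C. Classification results

### C.1. The equivalences

*Proof of Theorem 2.* Lemma 4 gives (1.1). Lemma 5, applied to $\Phi+\operatorname{Re}G$, gives (ii) $\Rightarrow$ (i). Lemma 6 gives (iii) $\Rightarrow$ (iv).

Assume (i). The metric has finite rank, so it is flat by Theorem 1. It is complete and $\mathbb C^K$ is simply connected, so there is a biholomorphic isometry $F$ onto Euclidean $\mathbb C^K$. Treating $\theta$ and $\bar\theta$ as independent in $h_{i\bar j}=\sum_a\partial_iF^a\,\overline{\partial_jF^a}$ gives

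$$h_{i\bar j}(\theta,0)=\sum_a\partial_iF^a(\theta)\,\overline{\partial_jF^a(0)}.$$

The left side is polynomial and $DF(0)$ is invertible, so $F$ is polynomial. Being injective, it is an automorphism. The difference $\Phi-|F|^2$ is a real pluriharmonic polynomial, which proves (iv).

Assume (iv). Then (i) and (ii) are immediate. Also $F_p=DF(p)^\dagger F+\text{constant}$, which proves (iii). $\square$

*Proof of Corollary 1.* If the Jacobian conjecture holds in dimension $K$, condition (iii) is automatic. Conversely, let $F$ be a Keller map. Then $\Phi=|F|^2$ is strictly plurisubharmonic and solves (1.1); rescaling $F$ gives any prescribed $\kappa$. If $\Phi$ is standard, then $F_p=DF(p)^\dagger F$ is injective by Theorem 2, so $F$ is an automorphism.

For the last assertion, every $F_p$ has degree at most two. Keller maps of degree at most two are automorphisms [Wang, 1980], so (iii) holds. $\square$

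### C.2. Constant determinant

*Proof of Lemma 4.* Restrict $\det h$ to a complex affine line with coordinate $t$. This gives a positive polynomial $\rho(t,\bar t)$, of degree at most $d$, say. Since $\operatorname{Ric}\ge0$, the function $\log\rho$ is superharmonic.

On a circle $|t|=r$, the function $\rho$ is the modulus of a holomorphic polynomial of degree at most $2d$. Factoring that polynomial and using Jensen's formula gives

$$\max_{|t|=r}\rho\le4^d\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\rho(re^{i\varphi})\,d\varphi\Big)\le4^d\rho(0).$$

Thus $\rho$ is bounded, hence constant. The line was arbitrary. $\square$

### C.3. Gradient bound

*Proof of Lemma 5.* Normalize $\min\Phi=0$ and set $Q=h^{i\bar j}\Phi_i\Phi_{\bar j}$. Since $\det h$ is constant, $Q$ is a polynomial. The function $t\mapsto\max_{\Phi\le t}Q$ is finite and semialgebraic, so it has polynomial growth [Bochnak, Coste and Roy, 1998, Section 2.6]. Hence $Q\le C(1+\Phi)^{b-1}$ for some $b\ge2$.

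For each $a>0$, the function $Q(\Phi+a)^{-b}$ tends to zero at infinity and attains a positive maximum. Compute at a maximum point in a unitary frame, and write $H_{ij}=\nabla_i\nabla_j\Phi$. From $\nabla_i\nabla_{\bar j}\Phi=h_{i\bar j}$ and $\operatorname{Ric}=0$,

$$\partial_iQ=\sum_jH_{ij}\Phi_{\bar j}+\Phi_i,\qquad\Delta Q=|H|^2+K,\qquad\Delta\Phi=K.$$

Put $\gamma=b/(\Phi+a)$. The first derivative condition is $\partial_iQ=\gamma Q\Phi_i$. It gives $\sum_jH_{ij}\Phi_{\bar j}=(\gamma Q-1)\Phi_i$, and so $|H|^2\ge(\gamma Q-1)^2$. The second derivative condition gives

$$\begin{aligned}0&\ge\Delta\big(\log Q-b\log(\Phi+a)\big)\\&\ge\frac{(\gamma Q-1)^2+K}{Q}-\gamma^2Q-K\gamma+\frac{\gamma Q}{\Phi+a}\\&\ge\gamma\Big(\frac{Q}{\Phi+a}-K-2\Big).\end{aligned}$$

Thus $Q\le(K+2)(\Phi+a)$ at the maximum point. Consequently

$$Q(\Phi+a)^{-b}\le(K+2)a^{1-b}\quad\text{on }\mathbb C^K.$$

At a given point $\theta$, choose $a=1+\Phi(\theta)$. This yields $Q\le2^b(K+2)(1+\Phi)$. The function $\sqrt{1+\Phi}$ is therefore Lipschitz for $h$. It is also proper, so $h$ is complete. $\square$

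### C.4. Invertible charts

*Proof of Lemma 6.* We choose a counterexample whose family of normal forms has least dimension and show that its metric is complete.

**Step 1: a closed set of solutions.** Every Bochner chart of $\Phi$ is a polynomial automorphism. By the degree bound for inverses, every normal form of $\Phi$ has degree at most $D=(\deg\Phi)^K$.

Let $\mathcal P$ be the finite-dimensional affine space of real polynomials of the form (4.2) and degree at most $D$. Let $\mathcal M\subset\mathcal P$ consist of those $\Psi$ such that

1. $\det(\Psi_{i\bar j})=1$;
2. all Bochner charts of $\Psi$ are polynomial automorphisms;
3. all normal forms of $\Psi$ lie in $\mathcal P$.

Condition 1 makes $(\Psi_{i\bar j})$ positive definite everywhere, because it is the identity at the origin. The normal forms of $\Phi$ belong to $\mathcal M$. It suffices to prove $\mathcal M=\{|\xi|^2\}$, since a Bochner chart then exhibits $\Phi$ as standard.

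The set $\mathcal M$ is closed. Indeed, condition 2 says that the local inverses of the charts have no Taylor terms of degree greater than $D^{K-1}$. Condition 3 says that the normal forms have none of degree greater than $D$. All these coefficients vary continuously with $\Psi$, the point and the frame.

A *homothety of ratio* $\lambda>0$ from $\Psi'$ to $\Psi$ is a biholomorphism $\chi$ of $\mathbb C^K$ with $\chi^*\omega_\Psi=\lambda^2\omega_{\Psi'}$. For elements of $\mathcal M$, naturality shows that $\lambda\chi^{-1}$ is a Bochner chart of $\Psi$ at $\chi(0)$. Thus $\mathcal M$ is partitioned into homothety classes

$$O(\Psi)=\{\lambda^{-2}\Psi_{p,e}(\lambda\,\cdot):p\in\mathbb C^K,\ e\text{ unitary at }p,\ \lambda>0\}.$$

The curvature of $\Psi$ and its covariant derivatives are polynomial in $p$. By Lemma 1(a) and the Tarski-Seidenberg theorem, each class is semialgebraic. By continuity of normal forms, the closure of a class is a union of classes. The only flat class is $\{|\xi|^2\}$.

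Suppose there is a nonflat class, and choose one, $O$, of least dimension. For a nonempty semialgebraic set, $\dim(\overline O\setminus O)<\dim O$ [Bochnak, Coste and Roy, 1998, Section 2.8]. Therefore

$$\overline O\subset O\cup\{|\xi|^2\}. \tag{C.1}$$

**Step 2: a scale function.** For $\Psi\in\mathcal P$, let $\Psi^{[l]}$ be its homogeneous part of degree $l$. Using unitarily invariant norms, set

$$\sigma(\Psi)=\sum_{l=4}^D\|\Psi^{[l]}\|^{1/(l-2)}.$$

This is a proper continuous function on $\mathcal P$, and $\sigma(\lambda^{-2}\Psi(\lambda\,\cdot))=\lambda\sigma(\Psi)$. For $\Psi\in O$, put $s_\Psi(p)=\sigma(\Psi_{p,e})$. It is independent of $e$, continuous in $(\Psi,p)$, and positive. A homothety of ratio $\lambda$ from $\Psi'$ to $\Psi$ satisfies

$$s_{\Psi'}(q)=\lambda\,s_\Psi(\chi(q)). \tag{C.2}$$

**Claim.** *Every homothety from an element of $O$ to itself has ratio one.*

We prove the claim after finishing the argument.

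**Step 3: the scale function is bounded.** By (C.1), the set $\Sigma=O\cap\{\sigma=1\}$ is compact. For $\Psi'\in O$ and $q\in\mathbb C^K$, let

$$\pi(\Psi',q)\in\Sigma/\mathrm U(K)$$

be the normal form at $q$, rescaled to have $\sigma=1$. The map $\pi$ is continuous and invariant under homotheties. For each fixed $\Psi'$ it is surjective.

Fix $\Psi\in O$. By the Baire category theorem, there is a closed Euclidean ball $\mathcal B$ such that $\pi(\Psi,\mathcal B)$ contains a nonempty open set $\mathcal U$. For each $\Psi'\in\Sigma$, some $q$ satisfies $\pi(\Psi',q)\in\mathcal U$, and the same $q$ works for nearby $\Psi'$. By compactness, finitely many points $q_1,\dots,q_L$ suffice for all of $\Sigma$. Set

$$c=\min\{s_{\Psi'}(q_l):\Psi'\in\Sigma,\ 1\le l\le L\}>0.$$

Given $p\in\mathbb C^K$, choose $\Psi'\in\Sigma$ and a homothety $\chi$ from $\Psi'$ to $\Psi$ with $\chi(0)=p$. Choose $l$ with $\pi(\Psi',q_l)\in\mathcal U$, and put $p'=\chi(q_l)$. Since $s_{\Psi'}(0)=1$, equation (C.2) gives

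$$s_\Psi(p')\ge c\,s_\Psi(p).$$

There is $p''\in\mathcal B$ with $\pi(\Psi,p'')=\pi(\Psi,p')$. The global Bochner charts at these two points then provide a homothety from $\Psi$ to itself that carries $p'$ to $p''$. By the claim and (C.2), $s_\Psi(p')=s_\Psi(p'')$. Hence

$$s_\Psi(p)\le c^{-1}\max_{\mathcal B}s_\Psi\qquad(p\in\mathbb C^K).$$

All normal forms of $\Psi$ therefore lie in a compact subset of $\mathcal P$. So there is $r_1>0$ such that the metric is at least half the Euclidean metric on $\{|\xi|\le r_1\}$ in every Bochner chart. Every geodesic ball $\mathcal S(p,r_1/2)$ is then compact, and the metric is complete. Theorem 1 makes it flat, contradicting the choice of $O$. $\square$

*Proof of claim.* Let $\chi$ be a homothety of ratio $\lambda$ from $\Psi\in O$ to itself. Every integer power of $\chi$ is a scalar multiple of a Bochner chart, so it has degree at most $D$. Hence there is a finite-dimensional $\chi^*$-invariant space $Y\subset\mathbb C[\xi]$ containing all polynomials of degree at most $D$.

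Evaluation embeds $\mathbb C^K$ as a closed subvariety of $Y^*$. Its stabilizer in $\mathrm{GL}(Y^*)$ is a linear algebraic group containing $\chi$. The semisimple part $\chi_s$ in the Jordan decomposition therefore also acts on $\mathbb C^K$ by a polynomial automorphism.

Put $Y_0=Y/\mathbb C$. The injective map $f\otimes\bar g\mapsto i\,df\wedge d\bar g$ lets us regard $\omega_\Psi$ as an element of $Y_0\otimes\overline{Y_0}$. It is an eigenvector of $\chi^*\otimes\overline{\chi^*}$ with eigenvalue $\lambda^2$. It has the same eigenvalue for the semisimple part of this operator, which is $\chi_s^*\otimes\overline{\chi_s^*}$. Thus $\chi_s$ is also a homothety of ratio $\lambda$.

Some positive power $\chi_s^j$ lies in an algebraic torus acting on $\mathbb C^K$. Every such torus action has a fixed point [Białynicki-Birula, 1966]. At a fixed point $p$, equation (C.2) reads $s_\Psi(p)=\lambda^js_\Psi(p)$. Since $s_\Psi(p)>0$, we get $\lambda=1$. $\square$

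## D. Descent results

*Proof of Theorem 3.* The two cases exclude each other because the metric in (b) is flat. Suppose (a) fails. By Theorem 2 there is a polynomial automorphism $F$ such that, in the coordinates $\xi=F(\theta)$,

$$\Phi=|\xi|^2+\operatorname{Re}G(\xi)$$

for a holomorphic polynomial $G$. If $\deg G\ge3$, this tends to $-\infty$ along some ray. So $\Phi$ is a coercive real quadratic in $\xi$.

Translate its minimum to the origin. The Takagi factorization of the quadratic part of $G$ gives a unitary change of coordinates after which

$$\Phi=\Phi^*+|\xi|^2+\sum_j\tau_j\operatorname{Re}(\xi_j^2),\qquad\tau_j\ge0.$$

Coercivity forces $\tau_j<1$. This proves (b) and the uniqueness of the critical point.

In these coordinates the metric is Euclidean, and $\partial\Phi/\partial\bar\xi_j=\xi_j+\tau_j\bar\xi_j$. The step (5.1) is therefore

$$x_j\mapsto\big(1-\eta(1+\tau_j)\big)x_j,\qquad y_j\mapsto\big(1-\eta(1-\tau_j)\big)y_j.$$

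For $0<\eta\le1$, each multiplier has modulus at most $1-\eta(1-\tau)$. Substituting into the formula for $\Phi$ and iterating proves the bound. $\square$
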